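\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\sort}{sort}
\DeclareMathOperator{\conv}{conv}

\title{Near-linear extended formulations for lot-sizing with supplier selection and for the Wagner-Whitin polyhedron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how large a strong formulation of a lot-sizing problem has to be. The known formulations that attain the facility location bound grow quadratically with the planning horizon. We show that near-linear growth suffices, with no loss in the bound. For the multi-item inventory lot-sizing problem with supplier selection, we give a formulation of size $O(nL\log n)$ per item and supplier, where $n$ is the number of periods and $L$ is the number of bits of the largest total demand. It has the same value as the facility location formulation at every fractional setup vector. Arbitrary time-dependent costs require one more factor $\log n$. The construction also gives an extended formulation of size $O(nL\log n)$ for the Wagner-Whitin polyhedron of Pochet and Wolsey, and we prove that $\Omega(n\log n)$ inequalities are necessary. For constant capacity $C$ we obtain size $O(n^{3/2}\log n\log 2C)$. Finally, the strong relaxations of rectilinear facility location and $p$-median problems in fixed dimension have equivalent formulations of near-linear size. All the upper bounds rest on an exact identity that evaluates a weighted sum of positive parts at many points by repeatedly merging and averaging sorted lists.
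\end{abstract}

\section{Introduction}

A company that buys several items from several suppliers has to decide when to order, from whom, and how much. In the multi-item inventory lot-sizing problem with supplier selection (MIILSPSS) of \citet{BL05}, the demands are known over a finite horizon, each order placed with a supplier carries a fixed charge, and purchasing and holding costs are linear. Exact methods for this problem, as for most lot-sizing problems, depend on strong linear relaxations, and the size of those relaxations limits the horizons that can be treated.

For one item and $n$ periods, \citet{KB77} give the facility location formulation and \citet{EM87} the shortest path formulation. Both are tight and have $\Theta(n^2)$ variables. \citet{BVW84} describe the convex hull in the original space by the exponentially many $(l,S)$-inequalities. \citet{PW94} consider Wagner-Whitin costs, under which it pays to produce as late as possible. They give integral polyhedra with $O(n^2)$ facets for the uncapacitated problem, with and without start-ups, and an extended formulation with $O(n^2)$ variables and constraints for constant capacity. \citet{PeW01} study the faces of the uncapacitated polyhedron. The uncapacitated problem itself can be solved in $O(n\log n)$ time \citep{FT91,WHK92,AP93}, but an algorithm cannot be embedded in a multi-item model in the way a formulation can.

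Several authors try to avoid the quadratic size. \citet{VW06} introduce approximate extended formulations, which are smaller but may weaken the bound. \citet{CMS21} prove that the MIILSPSS is NP-hard and that its facility location formulation gives the same bound as their $(l,S_j)$-inequalities. They also propose a preprocessing rule that aims to shrink the formulation while keeping its bound. The rule removes no variable when the fixed charges are large, and the preprocessed formulation exhausted the memory on their instances with 200 periods. Their work raises the question of whether the facility location bound can always be attained with subquadratic size.

Sorting networks were brought to extended formulations by \citet{G15}, who relaxes each comparator to linear constraints and obtains size $O(n\log n)$ for the permutahedron. \citet{KP11} develop this into a theory of reflection relations. We use Goemans' relaxed comparator, but two obstacles prevent a direct application. The demands act as unequal weights, so the terms cannot be interchanged. Moreover, we need the stock in every period, and after sorting one no longer knows which position belongs to which period.

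\subsection{Main contributions and organization}

We answer the question above with a formulation of near-linear size. Table~\ref{tab} compares our results with the best worst-case sizes known to us. We also prove that the size obtained for the uncapacitated Wagner-Whitin polyhedron is optimal up to the factor $L$. For positive, polynomially bounded demands, its extension complexity therefore lies between $\Omega(n\log n)$ and $O(n\log^2 n)$.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l|l}\hline
Model & Previous size & New size & Result\\ \hline
MIILSPSS, per item and supplier & $O(n^2)$ & $O(nL\log n)$ & Theorem~\ref{thm:main}\\
\quad with arbitrary time-dependent costs & $O(n^2)$ & $O(nL\log^2 n)$ & Corollary~\ref{cor:general}\\
Rectilinear facility location, $n$ points in $\mathbb R^\Delta$ & $O(n^2)$ & $O(nL\log^{\Delta+1}n)$ & Corollary~\ref{cor:rect}\\
Wagner-Whitin polyhedron, with or without start-ups & $O(n^2)$ & $O(nL\log n)$ & Theorem~\ref{thm:ww}\\
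Wagner-Whitin polyhedron, constant capacity $C$ & $O(n^2)$ & $O(n^{3/2}\log n\log 2C)$ & Theorem~\ref{thm:cc}\\ \hline
\end{tabular}
\caption{Sizes of exact reformulations. The first three reproduce the facility location bound, and the last two describe a polyhedron. $L$ is the number of bits of the total demand.}
\label{tab}
\end{table}

The main new ingredient is Lemma~\ref{lem:identity}, which removes both obstacles. It processes the demands one binary digit at a time and forms the carry by averaging adjacent entries of a sorted list. Merging and halving sorted lists is a familiar way to approximate ranks \citep{MP80}. We show that if the evaluation points are inserted again in every round, averaging causes no error at those points, and the final list interlaces them. The required values can then be read from fixed positions.

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:gadget} proves the identity and turns it into a linear system. Section~\ref{sec:form} presents the new formulations. Section~\ref{sec:ww} treats the Wagner-Whitin polyhedra, including the lower bound, and Section~\ref{sec:end} concludes.

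\section{Problem definition and facility location formulation}\label{sec:def}

We follow the notation of \citet{CMS21}. The sets of items, suppliers and periods are $I=\{1,\dots,NI\}$, $J=\{1,\dots,NJ\}$ and $T=\{1,\dots,NT\}$, with $NT\ge2$. The demands $d^i_t$ are nonnegative integers, and $d^i_{kt}=d^i_k+\dots+d^i_t$. Empty sums are zero, and $x^+=\max\{x,0\}$. Let $L$ be the least positive integer such that $d^i_{1,NT}<2^L$ for all $i$.

We allow the unit prices $P^{ij}_t$, the fixed charges $O^j_t$ and the holding costs $H^i_t$ to depend on time. A unit of item $i$ bought from supplier $j$ in period $t$ for use in period $k\ge t$ costs $\pi^{ij}_{tk}=P^{ij}_t+\sum_{u=t}^{k-1}H^i_u$. Let $X^{ij}_{tk}$ be the number of such units, and let $y^j_t$ indicate an order. The facility location formulation (FL) is
\begin{align}
\min\ &\sum_{j,t}O^j_ty^j_t+\sum_{i,j}\sum_{t\le k}\pi^{ij}_{tk}X^{ij}_{tk}\label{FL0}\\
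&\sum_{j\in J}\sum_{t=1}^kX^{ij}_{tk}=d^i_k,&&\text{for } i\in I,\ k\in T,\label{FL1}\\
&0\le X^{ij}_{tk}\le d^i_ky^j_t,&&\text{for } i\in I,\ j\in J,\ 1\le t\le k\le NT,\label{FL2}\\
&y\in\{0,1\}^{J\times T}.\label{FL3}
\end{align}
Constraints \eqref{FL1} meet the demands, and constraints \eqref{FL2} permit purchases only when an order is placed.

The \emph{size} of a formulation is its total number of variables, constraints and nonzero coefficients. A formulation is \emph{equivalent} to FL if its only integer variables are $y$ and, whenever $y$ is fixed at a point of $[0,1]^{J\times T}$, the two remaining linear programs have the same value (possibly $+\infty$). Equivalent formulations give the same bound at every branch-and-bound node, and continue to do so after any constraints on $y$ are added.

We say that the suppliers have \emph{Wagner-Whitin costs} if
\[
h^{ij}_t:=P^{ij}_t+H^i_t-P^{ij}_{t+1}\ge0\qquad\text{for } i\in I,\ j\in J,\ t<NT.
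\]
This condition does not compare different suppliers. It holds in the original MIILSPSS, whose costs are nonnegative and independent of time.

\section{A linear system based on merging and averaging}\label{sec:gadget}

In this section, $d_1,\dots,d_n$ are nonnegative integers with sum less than $2^L$. Our aim is to express the convex constraints
\begin{equation}\label{hinge}
g_t\ge\sum_{k=1}^nd_k(b_t-a_k)^+,\qquad\text{for } t=1,\dots,m,
\end{equation}
where $a\in\mathbb R^n$ and $b,g\in\mathbb R^m$ are all variables and $b_1\le\dots\le b_m$. The usual linearization has $nm$ additional variables. Subsection~\ref{sec:identity} rewrites the right-hand sides, and Subsection~\ref{sec:system} derives a small linear system.

\subsection{The merge-and-average identity}\label{sec:identity}

For a finite list $c$ of real numbers, put $\Phi_c(x)=\sum_q(x-c_q)^+$. Let $N^{\le}_c(x)$ and $N^<_c(x)$ count the entries of $c$ that are at most $x$ and less than $x$, respectively. We write $(c,c')$ for concatenation and $\sort(c)$ for the nondecreasing rearrangement. If $c$ is nondecreasing and has length $\ell$, then $\avg(c)$ is the nondecreasing list with entries
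\[
\avg(c)_q=\tfrac12(c_{2q-1}+c_{2q}),\qquad q=1,\dots,\lfloor\ell/2\rfloor.
\]
When $\ell$ is odd, the last entry of $c$ is discarded.

\begin{lemma}\label{lem:avg}
Let $c$ be nondecreasing, let $r=\avg(c)$, and let $x$ be an entry of $c$. Then
\[
2\Phi_r(x)=\Phi_c(x),\qquad N^\le_r(x)\ge\lfloor N^\le_c(x)/2\rfloor,\qquad N^<_r(x)\le\lceil N^<_c(x)/2\rceil .
\]
\end{lemma}
\begin{proof}
As $x$ is an entry, it does not lie strictly between two consecutive entries. Hence $u\mapsto(x-u)^+$ is affine on each interval $[c_{2q-1},c_{2q}]$. A discarded entry is at least $x$ and contributes zero. This proves the equation. The first $\lfloor N^\le_c(x)/2\rfloor$ pairs have both entries at most $x$, which gives the first inequality. If $r_q<x$, then $c_{2q-1}<x$, so $2q-1\le N^<_c(x)$. This gives the second.
\end{proof}

For $p=0,\dots,L-1$, let $U_p$ be the set of indices $k$ such that $2^p$ occurs in the binary expansion of $d_k$, and let $a^p=(a_k)_{k\in U_p}$. Define lists $r^0,\dots,r^L$ by
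\begin{equation}\label{rec}
r^0=b,\qquad r^{p+1}=\avg\bigl(\sort(r^p,a^p,b)\bigr).
\end{equation}

\begin{lemma}\label{lem:identity}
Let $a\in\mathbb R^n$ and $b_1\le\dots\le b_m$. The length of $r^p$ depends only on $d$, $m$ and $p$, and is at most $m+n$. The list $r^L$ has length $m$, and
\begin{equation}\label{identity}
\sum_{k=1}^nd_k(b_t-a_k)^+=2^L\sum_{q=1}^t(b_q-r^L_q),\qquad\text{for } t=1,\dots,m.
\end{equation}
\end{lemma}
\begin{proof}
Put $\nu_p=2^{-p}\sum_k(d_k\bmod 2^p)$. Then
\[
\nu_0=0,\qquad \nu_{p+1}=\tfrac12(\nu_p+|U_p|),\qquad 0\le\nu_p\le n,\qquad \nu_L<1 .
\]
If $r^p$ has length $m+\lfloor\nu_p\rfloor$, then $r^{p+1}$ has length $\lfloor(2m+\lfloor\nu_p\rfloor+|U_p|)/2\rfloor=m+\lfloor\nu_{p+1}\rfloor$. The claims about lengths follow by induction.

Fix $t$ and let $x=b_t$. We show by induction on $p$ that
\begin{gather}
2^p\bigl(\Phi_{r^p}(x)-\Phi_b(x)\bigr)=\sum_k(d_k\bmod2^p)(x-a_k)^+,\label{inv1}\\
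N^\le_{r^p}(x)\ge t,\qquad N^<_{r^p}(x)\le t-1+\lceil\nu_p\rceil.\label{inv2}
\end{gather}
These hold for $p=0$, since $N^\le_b(x)\ge t$ and $N^<_b(x)\le t-1$. For the induction step, let $c=\sort(r^p,a^p,b)$. This list contains $x$, so Lemma~\ref{lem:avg} gives $2\Phi_{r^{p+1}}(x)=\Phi_{r^p}(x)+\Phi_{a^p}(x)+\Phi_b(x)$. Therefore
\[
2^{p+1}\bigl(\Phi_{r^{p+1}}(x)-\Phi_b(x)\bigr)=2^p\bigl(\Phi_{r^p}(x)-\Phi_b(x)\bigr)+2^p\Phi_{a^p}(x),
\]
which yields \eqref{inv1} for $p+1$. Moreover,
\[
N^\le_c(x)\ge2t,\qquad N^<_c(x)\le2(t-1)+\lceil\nu_p\rceil+|U_p|.
\]
Since $\lceil(\lceil\nu_p\rceil+|U_p|)/2\rceil=\lceil\nu_{p+1}\rceil$, Lemma~\ref{lem:avg} yields \eqref{inv2} for $p+1$.

For $p=L$ we have $\lceil\nu_L\rceil\le1$. By \eqref{inv2}, the first $t$ entries of $r^L$ are at most $x$ and the others are at least $x$. The same is true of $b$. Hence
\[
\Phi_{r^L}(x)-\Phi_b(x)=\sum_{q\le t}(x-r^L_q)-\sum_{q\le t}(x-b_q)=\sum_{q\le t}(b_q-r^L_q).
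\]
Substituting this in \eqref{inv1} proves \eqref{identity}.
\end{proof}

As an example, take $a=(4)$, $d_1=3$, $b=(0,10)$ and $L=2$. Then $r^1=\avg(0,0,4,10,10)=(0,7)$ and $r^2=\avg(0,0,4,7,10)=(0,5.5)$. For $t=2$, the identity reads $3\cdot6=4\cdot4.5$.

\subsection{The linear system}\label{sec:system}

A comparator replaces two numbers by their minimum and their maximum. We use two classical facts about fixed sequences of comparators, called networks. There is a network of $O(N\log N)$ comparators that sorts every list of length $N$ \citep{AKS83}. There is also a much simpler network of $O(N\log N)$ comparators that merges two nondecreasing lists of given lengths with sum $N$ \citep{B68}. Following \citet{G15}, we relax a comparator with inputs $u,v$ by introducing output variables $u',v'$ with
\begin{equation}\label{comp}
u'\le u,\qquad u'\le v,\qquad u'+v'=u+v.
\end{equation}

The system $\mathcal M_d(a,b,g)$ is built as follows. Put $\rho^0=b$. For $p=0,\dots,L-1$, pass the list $(\rho^p,a^p,b)$ through a sorting network whose comparators are relaxed as in \eqref{comp}. Call the list of outputs $\gamma^p$, and impose the linear constraints
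\begin{equation}\label{round}
\gamma^p_1\le\gamma^p_2\le\cdots,\qquad\rho^{p+1}=\avg(\gamma^p).
\end{equation}
Finally, with $e_0=0$, impose
\begin{equation}\label{out}
e_t=e_{t-1}+b_t-\rho^L_t,\qquad g_t\ge2^Le_t,\qquad\text{for } t=1,\dots,m.
\end{equation}

\begin{theorem}\label{thm:gadget}
The system $\mathcal M_d(a,b,g)$ has size $O((n+m)L\log(n+m))$. For any $a$, any $g$ and any nondecreasing $b$, it has a solution in the auxiliary variables if and only if \eqref{hinge} holds. If $a$ is also nondecreasing, the same is true with each sorting network replaced by two merging networks.
\end{theorem}
\begin{proof}
There are $L$ rounds, each with at most $2(n+m)$ inputs by Lemma~\ref{lem:identity}. This gives the size.

Suppose that \eqref{hinge} holds. Let every comparator output the true minimum and maximum. Then $\rho^p=r^p$ for all $p$, and \eqref{out} is satisfied because of \eqref{identity}. If $a$ is nondecreasing, so are the three lists $r^p$, $a^p$ and $b$, and two merges sort their concatenation.

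Conversely, take any solution of the system. Let $\lambda_q(c)$ be the sum of the $q$ smallest entries of a list $c$. For lists of equal length, write $c\preceq c'$ if $\lambda_q(c)\le\lambda_q(c')$ for all $q$. This relation is transitive and does not depend on the order of the entries. It is preserved when the same list $c''$ is appended to both sides, because
\[
\lambda_q(c,c'')=\min_{q_1+q_2=q}\bigl(\lambda_{q_1}(c)+\lambda_{q_2}(c'')\bigr).
\]
Constraints \eqref{comp} give $(u',v')\preceq(u,v)$. Applying this to each comparator in turn shows that $\gamma^p\preceq(\rho^p,a^p,b)$, whatever the network.

We claim that $\rho^p\preceq r^p$ for all $p$. This is clear for $p=0$. If it holds for $p$, then $\gamma^p\preceq\sort(r^p,a^p,b)$. Both of these lists are nondecreasing, and $\lambda_q(\avg(c))=\frac12\lambda_{2q}(c)$ for every nondecreasing $c$. So the claim holds for $p+1$.

As $\rho^L$ and $r^L$ are nondecreasing, the claim gives $\sum_{q\le t}\rho^L_q\le\sum_{q\le t}r^L_q$. Thus $g_t\ge2^L\sum_{q\le t}(b_q-r^L_q)$, which is \eqref{hinge} by Lemma~\ref{lem:identity}.
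\end{proof}

\section{Near-linear extended formulations}\label{sec:form}

Subsection~\ref{sec:ma} treats suppliers with Wagner-Whitin costs, and hence the original MIILSPSS. Subsection~\ref{sec:blocks} treats arbitrary costs.

\subsection{The merge-and-average formulation}\label{sec:ma}

Let $w^{ij}_k$ be the fraction of the demand $d^i_k$ that comes from supplier $j$. Let $s^{ij}_t$ bound the stock of item $i$ from supplier $j$ at the end of period $t$. The variables $Y^j_t$ and $V^{ij}_t$ store cumulative sums, with $Y^j_0=V^{ij}_0=0$. The merge-and-average formulation (MA) is
\begin{align}
\min\ &\sum_{j,t}O^j_ty^j_t+\sum_{i,j,k}P^{ij}_kd^i_kw^{ij}_k+\sum_{i,j}\sum_{t<NT}h^{ij}_ts^{ij}_t\label{MA0}\\
&\sum_{j\in J}d^i_kw^{ij}_k=d^i_k,&&\text{for all } i,k,\label{MA1}\\
&Y^j_t=Y^j_{t-1}+y^j_t,\qquad V^{ij}_t=V^{ij}_{t-1}+d^i_t(Y^j_t-w^{ij}_t),&&\text{for all } i,j,t,\label{MA2}\\
&0\le w^{ij}_t\le Y^j_t,&&\text{for all } i,j,t,\label{MA3}\\
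&\mathcal M_{d^i}\bigl(Y^j-w^{ij},\ Y^j,\ (s^{ij}_t+d^i_{1t}Y^j_t-V^{ij}_t)_{t\in T}\bigr),&&\text{for all } i,j,\label{MA4}\\
&y\in\{0,1\}^{J\times T}.\label{MA5}
\end{align}
Constraints \eqref{MA1} divide each demand among the suppliers. Constraints \eqref{MA2} and \eqref{MA3} limit each share by the orders placed so far, and constraints \eqref{MA4} bound the stocks from below. None of the constraints depends on the costs. We first determine their projection.

\begin{proposition}\label{prop:proj}
Let $y\in[0,1]^{J\times T}$. The point $(y,w,s)$ extends to a solution of \eqref{MA1}--\eqref{MA4} if and only if there are numbers $\xi^{ij}_{tk}\in[0,y^j_t]$, for $t\le k$, such that $X^{ij}_{tk}=d^i_k\xi^{ij}_{tk}$ satisfies \eqref{FL1} and
\begin{equation}\label{link}
w^{ij}_k=\sum_{t\le k}\xi^{ij}_{tk},\qquad s^{ij}_t\ge\sum_{u\le t}\sum_{k>t}X^{ij}_{uk}
\end{equation}
for all indices.
\end{proposition}
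\begin{proof}
Given the equations in \eqref{link}, constraints \eqref{FL1} and \eqref{MA1} coincide. We can therefore fix $i$ and $j$ and omit them. The list $Y$ is nondecreasing. If $w\ge0$, then $w_k-Y_k+Y_t\ge0$ for $k\le t$, so
\[
\sum_{k\le t}d_k(w_k-Y_k+Y_t)^+=d_{1t}Y_t-V_t .
\]
By Theorem~\ref{thm:gadget}, in the presence of \eqref{MA2} and \eqref{MA3} the system \eqref{MA4} is solvable exactly when
\begin{equation}\label{stock}
s_t\ge\sum_{k>t}d_kR_{tk}\quad\text{for all } t\in T,\qquad\text{where } R_{tk}=(w_k-Y_k+Y_t)^+ .
\end{equation}

Suppose that $\xi$ is given. Then $0\le w_k\le Y_k$. For $t<k$, the sum $\sum_{u\le t}\xi_{uk}$ is nonnegative and at least $w_k-(Y_k-Y_t)$. It is therefore at least $R_{tk}$, and \eqref{stock} follows.

Conversely, suppose that \eqref{MA3} and \eqref{stock} hold. Then $R_{0k}=0$ and $R_{kk}=w_k$. Put $\xi_{tk}=R_{tk}-R_{t-1,k}$, which lies in $[0,y_t]$. Since $\sum_{u\le t}\xi_{uk}=R_{tk}$, we obtain \eqref{link}.
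\end{proof}

\begin{theorem}\label{thm:main}
Formulation MA has size $O(NI\times NJ\times NT\times L\log NT)$. If the suppliers have Wagner-Whitin costs, then MA is equivalent to FL.
\end{theorem}
\begin{proof}
The size follows from Theorem~\ref{thm:gadget}. By telescoping, $\pi^{ij}_{uk}=P^{ij}_k+\sum_{t=u}^{k-1}h^{ij}_t$. For $X$ and $w$ related as in Proposition~\ref{prop:proj}, this gives
\[
\sum_{u\le k}\pi^{ij}_{uk}X^{ij}_{uk}=\sum_kP^{ij}_kd^i_kw^{ij}_k+\sum_{t<NT}h^{ij}_t\sum_{u\le t}\sum_{k>t}X^{ij}_{uk}.
\]
Fix $y$. As $h\ge0$, every solution of MA yields a solution of FL of no greater cost. Conversely, given a solution $X$ of FL, put $\xi^{ij}_{tk}=X^{ij}_{tk}/d^i_k$, or zero if $d^i_k=0$. Defining $w$ and $s$ by equality in \eqref{link} yields a solution of MA of the same cost.
\end{proof}

The sorting networks of \citet{AKS83} have very large constants. The next result shows that Theorem~\ref{thm:main} does not need them.

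\begin{proposition}
Theorem~\ref{thm:main} remains true if the constraints
\begin{equation}\label{mono}
w^{ij}_k\le w^{ij}_{k-1}+y^j_k,\qquad\text{for } i\in I,\ j\in J,\ 2\le k\le NT,
\end{equation}
are added to MA and the systems \eqref{MA4} are built from merging networks.
\end{proposition}
\begin{proof}
Constraints \eqref{mono} say that $Y^j-w^{ij}$ is nondecreasing, so the last part of Theorem~\ref{thm:gadget} applies. It remains to find, for each $y$ at which FL is feasible, an optimal $\xi$ whose shares satisfy \eqref{mono}.

Fix $i$ and order the pairs $(j,t)$ by nondecreasing $P^{ij}_t-\sum_{u<t}H^i_u$, breaking ties in a fixed way. For every $k$, this orders the pairs with $t\le k$ by $\pi^{ij}_{tk}$. Let $\sigma^j_{tk}$ be the sum of $y^{j'}_{t'}$ over the pairs $(j',t')$ that precede $(j,t)$ and have $t'\le k$. The greedy choice $\xi^{ij}_{tk}=\min\{y^j_t,(1-\sigma^j_{tk})^+\}$ is optimal. It is nonincreasing in $k$, and $\xi^{ij}_{kk}\le y^j_k$. Summing over $t$ gives \eqref{mono}.
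\end{proof}

\subsection{Arbitrary costs and facility location}\label{sec:blocks}

We derive the result for arbitrary costs from a statement about facility location in general. Let $F$ be a set of facilities, and let $K$ be a set of clients with positive integer demands $d_k$ of sum less than $2^L$. Let $E\subseteq F\times K$ be the set of admissible pairs, with at least one for each client, and let $\pi_{fk}$ be the unit costs. For $y\in[0,1]^F$, the service cost in the strong relaxation is
\[
\psi(y)=\min\Bigl\{\sum_{(f,k)\in E}d_k\pi_{fk}\xi_{fk}\ :\ \sum_{f:(f,k)\in E}\xi_{fk}=1\text{ for } k\in K,\ \ 0\le\xi_{fk}\le y_f\Bigr\}.
\]
Call a nonempty product $A\times B\subseteq E$ an \emph{additive block} if there are numbers $\alpha_f$ and $\beta_k$ with $\pi_{fk}=\alpha_f+\beta_k$ on $A\times B$.

\begin{theorem}\label{thm:blocks}
Suppose that $E$ is partitioned into additive blocks $A\times B$, each with $|A|+|B|\le N$. Let $S$ be the sum of $|A|+|B|$ over the blocks. Then there is a linear program of size $O(|F|+SL\log N)$, with $y$ among its variables, whose value is $\psi(y)$ for every fixed $y\in[0,1]^F$.
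\end{theorem}
\begin{proof}
Consider one block. Number its facilities $1,\dots,m$ so that $\alpha_1\le\dots\le\alpha_m$, and introduce the cumulative sums $Y_q=Y_{q-1}+y_q$, with $Y_0=0$. For $k\in B$, introduce the fraction $w_k\in[0,Y_m]$ of client $k$ that is served within the block. For each client, require its fractions to sum to one over all blocks.

The blocks are disjoint, so once the fractions are fixed, the blocks can be optimized separately. Within a block it is optimal to fill the facilities in order. The fraction of client $k$ served by facilities after $q$ is then $(w_k-Y_q)^+$. As in the canonical representation of \citet{CNW80}, the cost of the block is
\[
\sum_{k\in B}d_k(\alpha_1+\beta_k)w_k+\sum_{q=1}^{m-1}(\alpha_{q+1}-\alpha_q)\sum_{k\in B}d_k(w_k-Y_q)^+ .
\]
The coefficients $\alpha_{q+1}-\alpha_q$ are nonnegative, so each inner sum can be replaced by a variable that bounds it from above. Theorem~\ref{thm:gadget}, with $a_k=-w_k$ and $b=(-Y_m,\dots,-Y_1)$, imposes these bounds with size $O((|A|+|B|)L\log N)$.
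\end{proof}

\begin{corollary}\label{cor:general}
For arbitrary time-dependent costs, FL has an equivalent formulation of size $O(NI\times NJ\times NT\times L\log^2NT)$. The same holds if backlogging is allowed at linear cost.
\end{corollary}
\begin{proof}
Treat each item separately. The facilities are the pairs $(j,t)$, and the clients are the periods with positive demand. Take a balanced binary tree whose leaves are the periods in order. For each supplier, group the pairs $t<k$ by the lowest common ancestor of $t$ and $k$, and let each pair $t=k$ form its own group. Each nonempty group is a product set, and it is additive because
\[
\pi^{ij}_{tk}=\Bigl(P^{ij}_t-\sum_{u<t}H^i_u\Bigr)+\sum_{u<k}H^i_u .
\]
Theorem~\ref{thm:blocks} applies with $N\le2NT$ and $S=O(NJ\times NT\log NT)$. Backlogging at unit costs $G^i_u$ adds the pairs $t>k$, with cost $P^{ij}_t+\sum_{u=k}^{t-1}G^i_u$. These are grouped in the same way.
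\end{proof}

\begin{corollary}\label{cor:rect}
Suppose that the facilities and clients are $n$ points in $\mathbb R^\Delta$, with $\Delta$ fixed, that $E=F\times K$, and that $\pi_{fk}$ is the $\ell_1$ distance. Then the strong formulations of the uncapacitated facility location and $p$-median problems have equivalent formulations of size $O(nL\log^{\Delta+1}n)$.
\end{corollary}
\begin{proof}
Regard facilities and clients as distinct points. For each coordinate, sort the points, breaking ties arbitrarily, and build a balanced binary tree on them. For a pair $(f,k)$, record in each tree the lowest common ancestor and which of the two points lies below its left child. The pairs with a given record form a product set. On this set each coordinate difference has a fixed weak sign, so the distance is additive.

A block containing a given point is determined by one ancestor of that point in each tree. Hence $S\le n\lceil\log_2n\rceil^\Delta$, and Theorem~\ref{thm:blocks} applies. Opening costs and the cardinality constraint involve only $y$.
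\end{proof}

\section{On the Wagner-Whitin polyhedra}\label{sec:ww}

We now turn to the single-item polyhedra of \citet{PW94}. There are $n\ge2$ periods, with nonnegative integer demands satisfying $d_{1n}<2^L$. The variables are the stocks $s_0,\dots,s_{n-1}$ and the setups $y_1,\dots,y_n$. The initial stock $s_0$ is a variable, and fixing it at zero selects a face. The results of this section describe the polyhedra themselves, so they can be used in any model that contains these variables, whatever its objective and other constraints.

\subsection{The uncapacitated polyhedra}

The Wagner-Whitin polyhedron $W(d)$ is defined by $s\ge0$, $0\le y\le1$ and
\begin{equation}\label{ww}
s_{k-1}\ge\sum_{t=k}^ld_t(1-y_k-\dots-y_t),\qquad\text{for } 1\le k\le l\le n.
\end{equation}
With start-up variables $z_t$, let $W^{SC}(d)$ be defined by $s\ge0$, $0\le y\le1$, $z\ge0$, $z_t\ge y_t-y_{t-1}$ for $t\ge2$, and
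\begin{equation}\label{wwsc}
s_{k-1}\ge\sum_{t=k}^ld_t(1-y_k-z_{k+1}-\dots-z_t),\qquad\text{for } 1\le k\le l\le n.
\end{equation}
The remaining $O(n)$ constraints of the start-up model, such as $z_t\le y_t$, can simply be appended.

\begin{theorem}\label{thm:ww}
The polyhedra $W(d)$ and $W^{SC}(d)$ have extended formulations of size $O(nL\log n)$.
\end{theorem}
\begin{proof}
Setting $z=y$ in $W^{SC}(d)$ gives $W(d)$, so it suffices to treat $W^{SC}(d)$. Put $a_t=z_1+\dots+z_t$ and $b_k=1-y_k+a_k$. The bracket in \eqref{wwsc} is $b_k-a_t$, which is nonincreasing in $t$. Hence \eqref{wwsc} and $s\ge0$ together are equivalent to
\[
s_{k-1}\ge\sum_{t\ge k}d_t(b_k-a_t)^+,\qquad\text{for } k=1,\dots,n.
\]
For $t<k$ we have $b_k\ge a_k\ge a_t$, so this can be written as
\[
s_{k-1}+d_{1,k-1}b_k-\sum_{t<k}d_ta_t\ \ge\ \sum_{t=1}^nd_t(b_k-a_t)^+ .
\]
The list $b$ is nondecreasing, since $b_k-b_{k-1}=z_k-y_k+y_{k-1}\ge0$. Store the cumulative sums in $O(n)$ variables and apply Theorem~\ref{thm:gadget}.
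\end{proof}

\subsection{A lower bound}

The following proof uses a weighted form of the rectangle covering bound of \citet{Y91}.

\begin{theorem}
Suppose that all demands are positive, and let $N=\lfloor n/2\rfloor$. Every extended formulation of $W(d)$ has at least $N(\ln N-1)-1$ inequalities.
\end{theorem}
\begin{proof}
Let $p,k$ range over $\{1,\dots,N\}$ and $q,l$ over $\{N+1,\dots,2N\}$. Define the point $(p,q)$ of $W(d)$ by setting $y_p=y_q=1$, all other setups to zero, and $s_{u-1}=\sum_{t\ge u}d_t(1-y_u-\dots-y_t)^+$ for all $u$. By inequality $(k,l)$ we mean the inequality \eqref{ww} whose sum runs from $k$ to $l-1$. Its slack at the point $(p,q)$ is $d_{q,l-1}$ if $k\le p$, and $d_{l,q-1}$ if $k>p$. The slack is therefore positive exactly when
\begin{equation}\label{support}
(k\le p\text{ and } l>q)\quad\text{or}\quad(k>p\text{ and } l<q).
\end{equation}

Take an extended formulation with $R$ inequalities, and lift each point to it. By linear programming duality, the slack of any valid inequality is a nonnegative constant plus a nonnegative combination of the slacks of these $R$ inequalities. So the matrix of slacks above is a sum of $R+1$ nonnegative matrices of rank at most one. Their supports are rectangles, that is, products of a set of inequalities and a set of points. These rectangles cover the positive entries and contain no zero entry.

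Give weight $1/(l-q)$ to each entry with $k=p$ and $l>q$, and weight zero to the others. The weighted entries are positive, and their total weight is
\[
N\sum_{\delta=1}^{N}\frac{N-\delta}{\delta}\ge N^2(\ln N-1).
\]
It remains to show that each rectangle has weight at most $N$.

Fix a rectangle. Let $A_p$ be the set of $q$ such that it contains the point $(p,q)$, and let $B_p$ be the set of $l$ such that it contains the inequality $(p,l)$. Only indices $p$ with both sets nonempty contribute weight. For such $p$, condition \eqref{support} gives $\max A_p<\min B_p$. Thus at most $\delta$ pairs in $A_p\times B_p$ have difference $\delta$, and none has difference greater than $\max B_p-\min A_p$. So $p$ contributes at most $\max B_p-\min A_p$.

If $p<p'$ both contribute, then \eqref{support} with $k=p'$ gives $\max B_{p'}<\min A_p$. The intervals $[\min A_p,\max B_p]$ are therefore disjoint subintervals of $[N+1,2N]$, and their lengths sum to at most $N$.
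\end{proof}

\subsection{Constant capacity}

Let the capacity $C$ be a positive integer, and put $D_t=d_{1t}$ and $Y_t=y_1+\dots+y_t$, with $D_0=Y_0=0$. The constant-capacity Wagner-Whitin set is
\[
Z(d,C)=\bigl\{(s,y)\in\mathbb R^n_+\times\{0,1\}^n:\ s_k+C(Y_t-Y_k)\ge D_t-D_k\text{ for } 0\le k<t\le n\bigr\}.
\]
Its convex hull was determined by \citet{PW94}. We need the following form of that result, and include a short proof.

\begin{lemma}\label{lem:cc}
The set $\conv Z(d,C)$ consists of the points $(s,y)$ with $y\in[0,1]^n$ and
\begin{equation}\label{cc}
s_k+D_k-CY_k\ \ge\ \sum_{\theta=0}^{C-1}\ \max_{k\le t\le n}\Bigl(\Bigl\lfloor\frac{D_t+\theta}{C}\Bigr\rfloor-Y_t\Bigr),\qquad\text{for } 0\le k<n.
\end{equation}
\end{lemma}
\begin{proof}
The constraints on $s_k$ in $Z(d,C)$ say that the left side of \eqref{cc} is at least $\mu=\max_{t\ge k}(D_t-CY_t)$. For integral $y$, the right side equals $\sum_\theta\lfloor(\mu+\theta)/C\rfloor=\mu$. So the convex set in the statement agrees with $Z(d,C)$ at integral $y$, and contains its convex hull.

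For fractional $y$, let $\omega$ be uniform in $[0,1)$ and replace each $Y_t$ by $\lfloor Y_t+\omega\rfloor$. This gives a random binary setup vector with mean $y$. For any integers $e_t$,
\[
\max_{t\ge k}\bigl(e_t-\lfloor Y_t+\omega\rfloor\bigr)=-\Bigl\lfloor\min_{t\ge k}(Y_t-e_t)+\omega\Bigr\rfloor,
\]
which has mean $\max_{t\ge k}(e_t-Y_t)$. Hence the point that satisfies all of \eqref{cc} with equality is a convex combination of points of $Z(d,C)$. Increasing $s$ preserves this property.
\end{proof}

The right side of \eqref{cc} is not of the form \eqref{hinge}. We cut it into pieces of that form, using a strip decomposition like the one that \citet{OY91} use for Klee's measure problem.

\begin{theorem}\label{thm:cc}
The polyhedron $\conv Z(d,C)$ has an extended formulation of size $O(n^{3/2}\log n\log2C)$.
\end{theorem}
\begin{proof}
As $\theta$ runs from $0$ to $C-1$, each coordinate of $(\lfloor(D_t+\theta)/C\rfloor)_{t=0}^n$ increases at most once, and coordinate $0$ does not change. Perform simultaneous increases one at a time, giving multiplicity zero to the intermediate vectors. We obtain vectors $e^0\le\dots\le e^M$, with $M\le n$, in which consecutive vectors differ in one coordinate, and nonnegative integer multiplicities $\delta_q$ with sum $C$. The right side of \eqref{cc} equals
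\[
\sum_{q=0}^M\delta_q\Gamma(k,q),\qquad\text{where }\Gamma(k,q)=\max_{t\ge k}(e^q_t-Y_t).
\]

Partition $\{0,\dots,M\}$ into $O(\sqrt n)$ intervals of at most $\lceil\sqrt n\rceil$ elements. Fix one such interval $Q$, with first element $q_0$. List the period $n$ and the periods $t$ for which $e^q_t$ is not constant on $Q$ as $k_1<\dots<k_R=n$, and put $k_0=-1$. Then $R\le|Q|$. The other coordinates are constant on $Q$, and $e^{q_0}\le e^q$, so
\begin{equation}\label{cell}
\Gamma(k,q)=\max\{\Gamma(k,q_0),\Gamma(k_u,q)\},\qquad\text{for } q\in Q,\ k_{u-1}<k\le k_u.
\end{equation}

Introduce variables $b_k$ for $0\le k\le n$ and $a^u_q$ for $1\le u\le R$ and $q\in Q$, subject to
\[
b_k\ge e^{q_0}_k-Y_k,\qquad b_k\ge b_{k+1},\qquad
a^u_q\ge e^q_{k_u}-Y_{k_u},\qquad a^u_q\ge b_{k_u},\qquad a^u_q\ge a^{u+1}_q,
\]
omitting the constraints whose indices are out of range. This system has size $O(n)$. It is satisfied by $b_k=\Gamma(k,q_0)$ and $a^u_q=\Gamma(k_u,q)$. By downward induction on $k$, and then on $u$ using \eqref{cell}, every solution is componentwise at least this one.

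For each $u$, impose
\[
g^Q_k\ \ge\ \sum_{q\in Q}\delta_q\max\{b_k,a^u_q\}=\sum_{q\in Q}\delta_qa^u_q+\sum_{q\in Q}\delta_q(b_k-a^u_q)^+,\qquad\text{for } k_{u-1}<k\le k_u .
\]
The middle expression is nondecreasing in $a$ and $b$. By \eqref{cell}, all these constraints can therefore be met exactly when $g^Q_k\ge\sum_{q\in Q}\delta_q\Gamma(k,q)$ for all $k$.

Store $\sum_q\delta_qa^u_q$ in one variable, and apply Theorem~\ref{thm:gadget} to the second sum, with the $b_k$ in reverse order. The size for one $u$ is $O((|Q|+k_u-k_{u-1})\log n\log2C)$. Summing over $u$ gives $O(n\log n\log2C)$ for the interval $Q$. Finally, do this for all $O(\sqrt n)$ intervals and impose $s_k+D_k-CY_k\ge\sum_Qg^Q_k$ and $0\le y\le1$. Lemma~\ref{lem:cc} completes the proof.
\end{proof}

\section{Final conclusions}\label{sec:end}

We showed that the facility location bound for lot-sizing with supplier selection is attained exactly by a formulation whose size is near-linear in the planning horizon. The same construction determines the extension complexity of the uncapacitated Wagner-Whitin polyhedron up to the bit length of the total demand, and gives a subquadratic formulation for polynomially bounded constant capacity.

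The gains are asymptotic, and we have not run computational experiments. For the instances with 200 periods used by \citet{CMS21}, $L$ is about 15 and MA is not yet smaller than FL. Also, our formulations bound stocks or costs from below. They are not descriptions of the convex hull in the space of purchase quantities and setups.

Three questions remain open. The first is whether the dependence on $L$ can be removed. The second is whether size $O(n\log n)$ is possible for $W(d)$ with unit demands. The third is whether the constant-capacity polyhedron also has a formulation of near-linear size.

\begin{thebibliography}{99}\small

\bibitem[Aggarwal and Park(1993)]{AP93} Aggarwal, A., \& Park, J. K. (1993). Improved algorithms for economic lot size problems. \emph{Operations Research}, 41, 549--571.

\bibitem[Ajtai et al.(1983)]{AKS83} Ajtai, M., Koml\'os, J., \& Szemer\'edi, E. (1983). An $O(n\log n)$ sorting network. \emph{Proceedings of STOC}, 1--9.

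\bibitem[Barany et al.(1984)]{BVW84} Barany, I., Van Roy, T., \& Wolsey, L. A. (1984). Uncapacitated lot-sizing: The convex hull of solutions. \emph{Mathematical Programming Study}, 22, 32--43.

\bibitem[Basnet and Leung(2005)]{BL05} Basnet, C., \& Leung, J. M. Y. (2005). Inventory lot-sizing with supplier selection. \emph{Computers \& Operations Research}, 32, 1--14.

\bibitem[Batcher(1968)]{B68} Batcher, K. E. (1968). Sorting networks and their applications. \emph{AFIPS Spring Joint Computer Conference}, 307--314.

\bibitem[C\'ardenas-Barr\'on et al.(2021)]{CMS21} C\'ardenas-Barr\'on, L. E., Melo, R. A., \& Santos, M. C. (2021). Extended formulation and valid inequalities for the multi-item inventory lot-sizing problem with supplier selection. \emph{Computers \& Operations Research}, 130. Preprint on arXiv, February 2020.

\bibitem[Cornu\'ejols et al.(1980)]{CNW80} Cornu\'ejols, G., Nemhauser, G. L., \& Wolsey, L. A. (1980). A canonical representation of simple plant location problems and its applications. \emph{SIAM Journal on Algebraic and Discrete Methods}, 1, 261--272.

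\bibitem[Eppen and Martin(1987)]{EM87} Eppen, G. D., \& Martin, R. K. (1987). Solving multi-item capacitated lot-sizing problems using variable redefinition. \emph{Operations Research}, 35, 832--848.

\bibitem[Federgruen and Tzur(1991)]{FT91} Federgruen, A., \& Tzur, M. (1991). A simple forward algorithm to solve general dynamic lot sizing models with $n$ periods in $O(n\log n)$ or $O(n)$ time. \emph{Management Science}, 37, 909--925.

\bibitem[Goemans(2015)]{G15} Goemans, M. X. (2015). Smallest compact formulation for the permutahedron. \emph{Mathematical Programming}, 153, 5--11.

\bibitem[Kaibel and Pashkovich(2011)]{KP11} Kaibel, V., \& Pashkovich, K. (2011). Constructing extended formulations from reflection relations. \emph{Proceedings of IPCO}. arXiv:1011.3597.

\bibitem[Krarup and Bilde(1977)]{KB77} Krarup, J., \& Bilde, O. (1977). Plant location, set covering and economic lot size: An $O(mn)$-algorithm for structured problems. In \emph{Numerische Methoden bei Optimierungsaufgaben, Band 3}, 155--180. Birkh\"auser.

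\bibitem[Munro and Paterson(1980)]{MP80} Munro, J. I., \& Paterson, M. S. (1980). Selection and sorting with limited storage. \emph{Theoretical Computer Science}, 12, 315--323.

\bibitem[Overmars and Yap(1991)]{OY91} Overmars, M. H., \& Yap, C.-K. (1991). New upper bounds in Klee's measure problem. \emph{SIAM Journal on Computing}, 20, 1034--1045.

\bibitem[Pereira and Wolsey(2001)]{PeW01} Pereira, O., \& Wolsey, L. A. (2001). On the Wagner-Whitin lot-sizing polyhedron. \emph{Mathematics of Operations Research}, 26, 591--600.

\bibitem[Pochet and Wolsey(1994)]{PW94} Pochet, Y., \& Wolsey, L. A. (1994). Polyhedra for lot-sizing with Wagner-Whitin costs. \emph{Mathematical Programming}, 67, 297--323.

\bibitem[Van Vyve and Wolsey(2006)]{VW06} Van Vyve, M., \& Wolsey, L. A. (2006). Approximate extended formulations. \emph{Mathematical Programming}, 105, 501--522.

\bibitem[Wagelmans et al.(1992)]{WHK92} Wagelmans, A., van Hoesel, S., \& Kolen, A. (1992). Economic lot sizing: An $O(n\log n)$ algorithm that runs in linear time in the Wagner-Whitin case. \emph{Operations Research}, 40, S145--S156.

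\bibitem[Yannakakis(1991)]{Y91} Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. \emph{Journal of Computer and System Sciences}, 43, 441--466.

\end{thebibliography}

\end{document}
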